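# Resonance of LMS-Based Distributed Adaptive Filters under Slow Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large the tracking error of one sensor in the consensus least mean squares (LMS) filter can be, relative to the parameter being tracked. The measure is the noise-free energy gain, in the limit of slow adaptation on a fixed network. The regressors are linearly filtered $\phi$-mixing processes with Gaussian-type tails, whose second-moment matrices are constant in time and have a nonsingular sum. For a single LMS filter this gain is one. We show that its supremum over filters with $n$ sensors is $\sqrt{(\ln n)/8}+O(1)$ on connected undirected graphs and $n/\pi+O(1)$ on strongly connected directed graphs. Both rates are reached by weakly coupled sensors that each observe one fixed direction. If the second-moment matrices commute, the gain is at most two on every such graph.

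*Keywords:* Least mean squares, distributed adaptive filters, cooperative information, tracking, resonance, graph topology

## 1. INTRODUCTION

### A. Motivation

Distributed adaptive filters allow a network to track a parameter that none of its sensors could identify alone. For the consensus filter built on the standard LMS, Xie and Guo (2017) proved exponential stability under a stochastic cooperative information (SCI) condition, for dependent and unbounded signals, and deduced a tracking bound. A necessary and sufficient stability condition for the normalized filter appears in Xie and Guo (2018), and Gan et al. (2026) obtain tracking bounds with compressed communication.

These bounds concern the stacked error of all sensors, whereas each sensor acts on its own estimate. Under slow adaptation, a single LMS filter with constant regressor second moments never amplifies the parameter: its noise-free error has at most the energy of the parameter itself. *Can cooperation destroy this property at some sensor, and by how much?*

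One might expect that it cannot. Every sensor follows the same parameter, and on an undirected graph the averaged system matrix is symmetric, so no mode oscillates. We show that the filter can nevertheless resonate, provided the local second-moment matrices do not commute. For constant second moments and slow adaptation, we determine the worst amplification up to an additive constant, on both undirected and directed graphs.

Several earlier lines of work are related. Hassibi et al. (1996) studied the energy gain of one LMS filter from disturbances to prediction errors. Tu and Sayed (2012) showed that consensus can destabilize stable LMS filters, while all filters below are stable. Chen and Sayed (2015) showed that agents attain the same steady-state error to first order when the coupling does not shrink with the step size. Here it does shrink. Amplification that grows with network size is also known for vehicle strings and formations (Seiler et al. (2004); Bamieh et al. (2012)), where it comes from higher-order agents or from disturbances that differ between agents.

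Two ideas are borrowed. Testing against monotone vector fields is the method behind the $L^p$ sector estimate of Liskevich and Perelmuter (1995) for symmetric Markov semigroups. With $p\approx2\ln n$, that estimate already suggests an upper bound of order $\sqrt{\ln n}$, with $e/2$ in place of our $1/8$. It does not tell whether an input common to all nodes can cause any growth. The angle $\pi/n$ goes back to the eigenvalue bounds of Dmitriev and Dynkin (1946) for stochastic matrices. To our knowledge, the resonance and its sharp rates are new.

Section 2 describes the filter, and Section 3 gives the definitions and conditions. The results are stated in Section 4 and their proofs are completed in Section 5. Section 6 lists open problems.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$, $\iota=\sqrt{-1}$ and $t_+=\max\{t,0\}$. The all-ones vector is $\mathbf 1$. On $\mathbb C^m$ we use the real inner product $\langle x,y\rangle=\operatorname{Re}x^*y$.

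*Graph theory.* The network is given by a nonnegative $n\times n$ matrix $\mathcal A=(a_{il})$ with unit row sums, where $a_{il}$ is the weight that sensor $i$ gives to sensor $l$. Its Laplacian is $\mathcal L=I-\mathcal A$. The graph is called undirected if $\mathcal A$ is symmetric.

## 2. PROBLEM FORMULATION

Sensor $i$ observes $y_k^i=(\varphi_k^i)^T\theta_k+v_k^i$, with $\theta_k\in\mathbb R^m$, and runs

$$
\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\varphi_k^i\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]-\nu\sum_l a_{il}(\hat\theta_k^i-\hat\theta_k^l)\Big\},\tag{1}
$$

where $\mu>0$ and $\nu\in(0,1)$. By linearity, the noise and the initial estimates contribute a term that does not depend on $\{\theta_k\}$. We study the remaining term, and so set $v_k^i=0$ and $\hat\theta_0^i=0$.

Throughout, $R^i=\mathbb E[\varphi_k^i(\varphi_k^i)^T]$ is assumed not to depend on $k$. Put

$$
G_k=\operatorname{diag}\{\varphi_k^i(\varphi_k^i)^T\}+\nu\mathcal L\otimes I_m,\qquad G=\operatorname{diag}\{R^i\}+\nu\mathcal L\otimes I_m .
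$$

With $\Theta_k=\mathbf 1\otimes\theta_k$, the stacked estimates satisfy

$$
\hat\Theta_{k+1}=\hat\Theta_k+\mu G_k(\Theta_k-\hat\Theta_k).\tag{2}
$$

## 3. DEFINITIONS AND CONDITIONS

### 3.1 Definitions

*Definition 1.* The amplification factor of sensor $i$ is

$$
\Gamma_i(\mu)=\sup\Big(\sum_{k\ge0}\mathbb E\|\hat\theta_k^i-\theta_k\|^2\Big)^{1/2},
$$

where the supremum is over deterministic paths with $\sum_k\|\theta_k\|^2\le1$.

*Remark 1.* The estimate that stays at zero has factor one. Thus $\Gamma_i(\mu)>1$ means that, on some paths, sensor $i$ does worse than if it never adapted.

*Definition 2.* Let $H_i(s)$ be the $i$th $m\times m$ block of $s(sI+G)^{-1}(\mathbf 1\otimes I_m)$. The resonance peak of sensor $i$ is $\rho_i=\sup_{\omega\in\mathbb R}\|H_i(\iota\omega)\|$.

By conjugation it suffices to consider $\omega>0$. For a unit vector $\theta\in\mathbb C^m$, the vectors $x_i=H_i(\iota\omega)\theta$ solve

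$$
\nu\sum_l a_{il}(x_l-x_i)=\iota\omega(x_i-\theta)+R^ix_i,\qquad i=1,\dots,n.\tag{3}
$$

### 3.2 Conditions

*Condition 1 (Network topology).* The matrix $\mathcal A$ is irreducible.

*Condition 2 (SCI condition).* $\sum_iR^i>0$.

*Remark 2.* Under these conditions all eigenvalues of $G$ have positive real part, so $\rho_i$ is finite. Indeed, let $(sI+G)x=0$ with $\operatorname{Re}s\ge0$, and let $\|x_i\|$ be maximal. Then

$$
\operatorname{Re}s\,\|x_i\|^2+x_i^*R^ix_i+\nu\sum_la_{il}\langle x_i,x_i-x_l\rangle=0,
$$

and every term is nonnegative. Hence $R^ix_i=0$, and $x_l=x_i$ whenever $a_{il}>0$. Condition 1 extends this to all sensors, and Condition 2 gives $x=0$.

*Condition 3 (Signals).* For each $i$,

$$
\varphi_k^i=\sum_{j=-\infty}^{\infty}A^i(k,j)\varepsilon_{k-j}^i+\xi_k^i,\qquad \sum_j\sup_k\|A^i(k,j)\|<\infty .
$$

Here $A^i(k,j)$ is deterministic, $\{\xi_k^i\}$ is bounded and deterministic, and $\{\varepsilon_k^i\}$ is $\phi$-mixing. Moreover, there are $a_0,M_0,K_0>0$ such that

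$$
\mathbb E\exp\Big(a_0\sum_{t=1}^s\|\varepsilon_{j_t}^i\|^2\Big)\le M_0e^{K_0s}\quad\text{for all } s\ge1,\ j_1<\dots<j_s .
$$

*Remark 3.* This is the signal class of Xie and Guo (2017). It allows any dependence between sensors. Every family $R^i\ge0$ is realized in it by Gaussian regressors, and every rank-one family by constant regressors.

## 4. THE MAIN RESULTS

The first theorem reduces the stochastic problem to equation (3).

**Theorem 1.** *Fix the network, $\nu$ and the signals, and let Conditions 1–3 hold. Then $\lim_{\mu\to0}\Gamma_i(\mu)=\rho_i$ for every $i$.*

If $\mathcal A$ is symmetric, so is $G$, and therefore

$$
\sum_i\|H_i(\iota\omega)\theta\|^2\le n\quad\text{for }\|\theta\|=1.\tag{4}
$$

So an undirected network does not amplify on average, and $\rho_i=1$ when $n=1$. For an individual sensor, (4) gives only $\rho_i\le\sqrt n$. The next two theorems give the true worst case.

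**Theorem 2.** *Let the graph be undirected and let Conditions 1 and 2 hold. For every real $\omega$, unit $\theta\in\mathbb C^m$ and $t\ge0$, fewer than $ne^{-8t^2}$ sensors satisfy $\|H_i(\iota\omega)\theta\|\ge9+t$. In particular,*

$$
\max_i\rho_i\le9+\sqrt{(\ln n)/8}.
$$

**Theorem 3.** *There is an absolute constant $C$ such that the following hold, with $m=2$, rank-one matrices $R^i$ satisfying Condition 2, and all sufficiently small $\nu$.*

*1) For every $n\ge2$, some connected undirected network of $n$ sensors has $\max_i\rho_i\ge\sqrt{(\ln n)/8}-C$.*

*2) On the complete binary tree of depth $J\ge1$, with edge weights $1/3$ and the remaining weight on self-loops, the $R^i$ can be chosen so that the root has $\rho_i\ge0.09\sqrt J-C$.*

*Remark 4.* Part 2) shows that the order $\sqrt{\ln n}$ needs neither large degrees nor uneven edge weights. The mechanism is as follows. A weakly coupled sensor retains only the component of its neighbors' estimates along the direction that it cannot see. If these directions turn slowly along a path, an estimate passed along the path is rotated, with only a second-order loss of length. When the parameter rotates at the matching speed, the contributions of many sensors add in phase.

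On directed graphs the effect is exponentially stronger, and it can reach all sensors at once.

**Theorem 4.** *Let $n\ge3$. Under Conditions 1 and 2,*

$$
\max_i\rho_i\le\frac1{\sin(\pi/n)\cos^{n-1}(\pi/n)}=\frac n\pi+\frac\pi2+o(1).
$$

*Conversely, for every $\epsilon>0$, the directed ring admits rank-one $3\times3$ matrices $R^i$ satisfying Condition 2 and a value $\nu\in(0,1)$ such that $\min_i\rho_i\ge1/\sin(\pi/n)-\epsilon$.*

Thus, under Conditions 1–3, the supremum of $\max_i\lim_{\mu\to0}\Gamma_i(\mu)$ over weights, signals, $m$ and $\nu$ is

$$
\sqrt{(\ln n)/8}+O(1)\ \ \text{(undirected)},\qquad n/\pi+O(1)\ \ \text{(directed)}.
$$

The last theorem shows that large peaks require local information that is both ill-conditioned and non-commuting.

**Theorem 5.** *Let Conditions 1 and 2 hold. If $\lambda_{\max}(R^l)\le\kappa\lambda_{\min}(R^l)$ for all $l$, where $\kappa\ge1$, then $\rho_i\le1+(\kappa+1)/(2\sqrt\kappa)$ for all $i$. If the $R^l$ commute, then $\rho_i\le2$ for all $i$.*

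**Proof.** Adding $\epsilon I$ to every $R^l$ and letting $\epsilon\to0$ at fixed $\omega$, we may assume $R^l>0$. By (3), the vectors $z_i=\theta-x_i$ satisfy

$$
(\iota\omega I+R^i)z_i+\nu\sum_la_{il}(z_i-z_l)=R^i\theta .
$$

At a sensor maximizing $\|z_i\|$, the inner product with $z_i$ gives $z_i^*R^iz_i\le\|R^iz_i\|$. The Kantorovich inequality

$$
\|R^iz_i\|\,\|z_i\|\le\frac{\kappa+1}{2\sqrt\kappa}\,z_i^*R^iz_i
$$

then yields $\|z_i\|\le(\kappa+1)/(2\sqrt\kappa)$, which proves the first claim. Commuting matrices have a common orthonormal eigenbasis. In that basis $H_i$ is diagonal, and the first claim applies to each entry with $m=\kappa=1$. ∎

## 5. PROOFS OF THEOREMS 1–4

### 5.1 Proof of Theorem 1

We use the following result, which combines Lemmas 3 and 5 of Xie and Guo (2017) and rests on Guo et al. (1997). The graph in the former paper is undirected, but the proofs of these two lemmas need only that $\mathcal L$ is a fixed matrix.

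**Lemma 6.** *Let Condition 3 hold. Suppose there are $M,\alpha>0$ with $\|(I-\mu G)^k\|\le M(1-\mu\alpha)^k$ for all $k$ and all small $\mu$. Then for every $p\ge1$ there are $M',\alpha'>0$ such that, for all small $\mu$ and all $k\ge l\ge0$,*

$$
\Big\|\prod_{j=l+1}^k(I-\mu G_j)\Big\|_{L_p}\le M'(1-\mu\alpha')^{k-l}.
$$

The hypothesis holds by Remark 2, using a quadratic Lyapunov function for $-G$. In this subsection, $C$ does not depend on $\mu$, on time or on the parameter path.

*The averaged filter.* Let $\bar\Theta_k$ solve (2) with $G$ in place of $G_k$, and put $X_k=\Theta_k-\bar\Theta_k$. The transfer function from $\theta_k$ to the $i$th block of $X_k$ is $H_i((z-1)/\mu)$. For small $\mu$ its energy gain is therefore

$$
\rho_i(\mu)=\max_{|z|=1}\|H_i((z-1)/\mu)\|=\sup_{\operatorname{Re}w=-\mu/2}\|H_i(1/w)\|.
$$

The rational function $w\mapsto H_i(1/w)$ vanishes at infinity and has no poles in $\operatorname{Re}w\ge0$. Hence $\rho_i(\mu)\to\rho_i$, and $\sum_k\|X_k\|^2\le C\sum_k\|\theta_k\|^2$.

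*The fluctuation.* Put $D_k=\hat\Theta_k-\bar\Theta_k$ and $\Delta_k=G_k-G$. Then

$$
D_{k+1}=(I-\mu G_k)D_k+\mu\Delta_kX_k .
$$

Define $Y_0=0$ and $Y_{k+1}=(1-\mu)Y_k+\mu\Delta_kX_k$, so that

$$
D_{k+1}-Y_{k+1}=(I-\mu G_k)(D_k-Y_k)+\mu(I-G_k)Y_k .
$$

By Condition 3, every moment of $\|G_k\|$ is bounded in $k$. Lemma 6, Hölder's inequality with exponents $8,8,4$, and Young's convolution inequality give

$$
\sum_k\|D_k\|_{L_2}^2\le C\sum_k\|Y_k\|_{L_4}^2.\tag{5}
$$

Let $\gamma(t)=\sup_{|j-l|=t}\|\mathbb E[\Delta_j\Delta_l]\|$. Since $\Delta_k$ is block diagonal, only covariances within one sensor occur. Truncating the series in Condition 3 approximates $\varphi_k^i(\varphi_k^i)^T$ in $L_2$, uniformly in $k$. For the truncated signals the covariances tend to zero uniformly, by the $\phi$-mixing inequality $|\operatorname{cov}(f,g)|\le2\phi^{1/2}\|f\|_{L_2}\|g\|_{L_2}$ of Ibragimov (1962). Thus $\gamma$ is bounded and $\gamma(t)\to0$.

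Put $w_t=\mu(1-\mu)^t$ and $b_k=\sum_{j\le k}w_{k-j}\|X_j\|^2$. Since $Y_{k+1}=\sum_{j\le k}w_{k-j}\Delta_jX_j$, the Minkowski and Jensen inequalities give $\|Y_{k+1}\|_{L_8}^2\le Cb_k$. Expanding the square gives

$$
\|Y_{k+1}\|_{L_2}^2\le\sum_{j,l\le k}w_{k-j}w_{k-l}\gamma(|j-l|)\|X_j\|^2\le\epsilon(\mu)b_k,
$$

where

$$
\epsilon(\mu)=\inf_{d\in\mathbb N}\Big\{\mu(2d+1)\sup\gamma+\sup_{t>d}\gamma(t)\Big\}\to0 .
$$

By interpolation, $\|Y_{k+1}\|_{L_4}^2\le C\epsilon(\mu)^{1/3}b_k$. Since $\sum_kb_k=\sum_k\|X_k\|^2$ and $\hat\Theta_k-\Theta_k=D_k-X_k$, inequality (5) yields

$$
|\Gamma_i(\mu)-\rho_i(\mu)|\le C\epsilon(\mu)^{1/6}.\qquad∎
$$

*Remark 5.* Suppose the network's regressors are independent over time and $I-\mu G$ has spectral radius below one. Then $\mathbb E\hat\Theta_k=\bar\Theta_k$, so Jensen's inequality and the maximum principle give $\Gamma_i(\mu)\ge\rho_i(\mu)\ge\rho_i$. For such signals the lower bounds of Theorems 3 and 4 hold at every such $\mu$.

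### 5.2 Proof of Theorem 2

Fix a unit vector $\theta$. For $x\in\mathbb C^m$ put

$$
u=x-\tfrac12\theta,\qquad r=\|u\|,\qquad \eta=\langle\iota\theta,u\rangle,\qquad \tau=\frac{1+\eta}{r^2+4},\qquad g=e^{8(r-8)_+^2},
$$

and define $V(x)=g\,(1+\iota\tau)x$. Note that $|\eta|\le r$ and $\langle\theta,\iota u\rangle=-\eta$.

**Lemma 7.** *$\langle V(x)-V(y),x-y\rangle\ge0$ for all $x,y\in\mathbb C^m$.*

**Proof.** The map $V$ is continuously differentiable, so it suffices to show $\langle w,DV(x)w\rangle\ge0$ for unit $w$. With $P=(1+\iota\tau)x$,

$$
g^{-1}\langle w,DV(x)w\rangle=1+16\frac{(r-8)_+}{r}\langle u,w\rangle\langle P,w\rangle+\langle\nabla\tau,w\rangle\langle\iota x,w\rangle,\tag{6}
$$

where the middle term is zero for $r\le8$. Let $\epsilon=(3r+2)/(r^2+4)$. Then $\epsilon\le2$ and $r\epsilon\le16/5$.

For the middle term, write

$$
P-u=\Big[\frac\theta2+\frac{\iota\eta u}{r^2+4}\Big]+\frac{\iota u}{r^2+4}+\frac{\iota\tau\theta}2 .
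$$

The bracket has squared norm $\frac14-4\eta^2/(r^2+4)^2\le\frac14$. Hence $\|P-u\|\le(1+\epsilon)/2$, and

$$
\langle u,w\rangle\langle P,w\rangle\ge-\tfrac14\langle P-u,w\rangle^2\ge-\tfrac1{16}(1+\epsilon)^2 .
$$

For the last term, write

$$
(r^2+4)\nabla\tau=\Big[\iota\theta-\frac{2\eta u}{r^2+4}\Big]-\frac{2u}{r^2+4}.
$$

The bracket has norm at most $1$, and the other vector has norm at most $1/2$. Since $\|x\|\le r+\frac12$, we get $\|\nabla\tau\|\,\|x\|\le\epsilon/2$.

So (6) is at least $1-\epsilon/2-(1+\epsilon)^2(r-8)_+/r$. This is nonnegative for $r\le8$. For $r>8$ it is nonnegative because

$$
(1-\epsilon/2)(1+\epsilon)^{-2}\ge1-5\epsilon/2\ge1-8/r.\qquad∎
$$

Now let $\omega>0$, take the inner product of (3) with $V(x_i)$, and sum over $i$. By symmetry of $\mathcal A$ and Lemma 7, the left side is

$$
-\frac\nu2\sum_{i,l}a_{il}\langle V(x_l)-V(x_i),x_l-x_i\rangle\le0 .
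$$

Also $\langle V(x),R^ix\rangle=g\,x^*R^ix\ge0$. Therefore $\sum_iW(x_i)\le0$, where $W(x)=\langle V(x),\iota(x-\theta)\rangle$.

Since $x^*(x-\theta)=r^2-\frac14+\iota\eta$, we have

$$
W=g\big[\tau(r^2-\tfrac14)-\eta\big]\ge g\,\frac{r^2-\frac{17}4r-\frac14}{r^2+4}.
$$

Thus $W\ge-1$ for $r\le8$, and $W\ge g/3$ for $r>8$. It follows that $\sum_ig(x_i)\le4n$.

If $\|x_i\|\ge9+t$, then $r\ge8+\frac12+t$ at $x_i$, so $g(x_i)\ge e^{2+8t^2}$. As $4<e^2$, fewer than $ne^{-8t^2}$ sensors have this property. Taking $t=\sqrt{(\ln n)/8}$ gives the bound on $\rho_i$. ∎

### 5.3 Proof of Theorem 3

Consider a connected undirected network divided into layers $0,\dots,J$. Each sensor of layer $j$ gives total weight $ap_j$ to layer $j+1$, total weight $aq_j$ to layer $j-1$, and the rest to itself. Here $a>0$, $q_0=p_J=0$, and $p_j>0$ for $j<J$.

Fix $\delta\in(0,1]$ and put $c=\cos\delta$. Let $e_j=(\cos j\delta,\sin j\delta)^T$ for $j<J$, and let $e_J$ be a unit vector orthogonal to $e_{J-1}$. In layer $j$ set $R^i=I-e_je_j^T$. These matrices have rank one and satisfy Condition 2.

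For $0\le j<J$ define

$$
\begin{aligned}
(Bf)_j&=(\iota+p_j+q_j)f_j-c\,p_je^{\iota\delta}f_{j+1}-c\,q_je^{-\iota\delta}f_{j-1},\\
(B_0f)_j&=(p_j+q_j)f_j-c\,p_jf_{j+1}-c\,q_jf_{j-1}.
\end{aligned}
$$

**Lemma 8.** *If $f$ is real, $|(Bd)_j|\le(B_0f)_j$ for $j<J$, and $|d_J|\le f_J$, then $|d_j|\le f_j$ for all $j$.*

**Proof.** The triangle inequality gives $B_0|d|\le|Bd|$, so $y=|d|-f$ satisfies $B_0y\le0$ and $y_J\le0$. A positive maximum of $y$ at $j<J$ would give $(B_0y)_j\ge(1-c)(p_j+q_j)y_j>0$. ∎

In particular, the problem $B\chi=\mathbf 1$, $\chi_J=0$ has a unique solution $\chi$.

**Lemma 9.** *For every sensor $i$ of layer $0$, $\liminf_{\nu\to0}\rho_i\ge|\chi_0|/\sqrt2$.*

**Proof.** Take $\omega=a\nu$ and $\theta=(1,\iota)^T/\sqrt2$. The solution of (3) is constant on layers, because $G$ preserves such vectors. It is bounded by (4), so (3) gives $R^ix_i\to0$ as $\nu\to0$. Every limit point therefore equals $\zeta_je_j$ on layer $j$, for some scalars $\zeta_j$.

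Multiplying (3) by $\omega^{-1}e_j^T$ removes $R^i$. In the limit we obtain, for $j<J$,

$$
(\iota+p_j+q_j)\zeta_j-c\,p_j\zeta_{j+1}-c\,q_j\zeta_{j-1}=\iota e^{\iota j\delta}/\sqrt2 ,
$$

except that the term in $\zeta_J$ is absent because $e_J\perp e_{J-1}$. Hence $\zeta_j=\iota e^{\iota j\delta}\chi_j/\sqrt2$ for $j<J$. ∎

Put $b=1/(\cos\delta\sin\delta)$ and $\lambda_j=(p_j+q_j)\sin^2\delta$. Whenever $p_j-q_j=b$, direct substitution gives, for $t_j=t_0-j\delta$,

$$
(B\mathbf 1)_j=\lambda_j,\qquad (Bt)_j=\lambda_jt_j+(1+\iota\lambda_j)\,\delta\cot\delta .\tag{7}
$$

All constants below are absolute.

*Proof of part 1).* Enlarging $C$, we may assume that $T=\lfloor\sqrt{\ln n}\rfloor-3$ is at least $2$. Set

$$
\delta=T^{-2},\qquad J=T^3,\qquad t_j=T+1-j\delta,
$$

so that $t_J=1$. Define the layer sizes $N_j$ and their partial sums $S_j=N_0+\dots+N_j$ by

$$
N_0=T^4,\qquad N_j=\lceil2\delta t_jS_{j-1}\rceil\quad(1\le j<J).
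$$

Since $S_j\le(1+2\delta t_j+T^{-4})S_{j-1}$,

$$
\ln S_{J-1}\le4\ln T+(T+1)^2+1<(T+3)^2\le\ln n .
$$

Put all remaining sensors in layer $J$.

Join each sensor of layer $j$ to each sensor of layer $j+1$ with weight $abS_j/(N_jN_{j+1})$, taking $a$ small enough to leave nonnegative self-weights. With $S_{-1}=0$, this gives

$$
p_j=bS_j/N_j,\qquad q_j=bS_{j-1}/N_j,\qquad p_j-q_j=b\qquad(0\le j<J).
$$

We have $\lambda_0=\tan\delta$. For $1\le j<J$, rounding changes $N_j$ by a relative amount at most $T^{-2}/2$. Hence

$$
\lambda_j=\Big(1+\frac{2S_{j-1}}{N_j}\Big)\tan\delta=\frac1{t_j}+O(T^{-2}),\qquad \lambda_j\ge\frac1{2t_j}.
$$

Let $d=t-2\chi$, so that $d_J=1$. By (7), there is a constant $K\ge1$ with

$$
|(Bd)_0|\le K,\qquad |(Bd)_j|\le K/t_j\quad(1\le j<J).
$$

We control these residuals with two comparison functions. First, $B_0\mathbf 1\ge0$, and $(B_0\mathbf 1)_j=\lambda_j/(1+c)\ge1/(4t_j)$ for $j\ge1$. Second, let

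$$
h_j=\sum_{k=j}^{J-1}\frac{S_0}{bS_k},\qquad h_J=0 .
$$

The quantity $p_j(h_j-h_{j+1})+q_j(h_j-h_{j-1})$ equals $1$ for $j=0$ and $0$ for $1\le j<J$. Since $h\ge0$, it follows that $B_0h\ge0$ and $(B_0h)_0\ge1$. Also $S_k\ge(1+2\delta)^kS_0$ and $1/b\le\delta$, so $h_0\le1$.

Lemma 8 with $f=K(4\cdot\mathbf 1+h)$ gives $|T+1-2\chi_0|\le5K$. Therefore

$$
|\chi_0|/\sqrt2\ge T/\sqrt8-O(1)=\sqrt{(\ln n)/8}-O(1),
$$

and Lemma 9 proves part 1).

*Proof of part 2).* Take the levels of the tree as layers, with $\delta=J^{-1/2}$ and $a=1/(3b)$. Then $p_j=2b$ for $j<J$, and $q_j=b$ for $j\ge1$. Put $\lambda=3\tan\delta$ and $d=\mathbf 1-\lambda\chi$.

By (7), $(Bd)_j=0$ for $1\le j<J$. At the root, $(Bd)_0=-\tan\delta-\iota$, which has modulus $1/c$. The function

$$
f_j=c^{J-j}+\frac{2^{-j}}{bc}
$$

satisfies $B_0f\ge0$, $(B_0f)_0\ge1/c$ and $f_J\ge1=d_J$. Lemma 8 gives

$$
|1-\lambda\chi_0|\le c^J+\sin\delta\le e^{-1/2}+\sin\delta .
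$$

Since $(1-e^{-1/2})/(3\sqrt2)>0.09$, Lemma 9 proves part 2). ∎

### 5.4 Proof of Theorem 4

Put $\beta=\pi/n$.

*Upper bound.* Let $x$ solve (3) with $\omega>0$, and call sensor $i$ large if $\|x_i\|>1/\sin\beta$. At a large sensor, multiplying (3) by $e^{-\iota\beta}x_i^*$ gives

$$
\nu\sum_la_{il}\operatorname{Re}\big[e^{-\iota\beta}x_i^*(x_l-x_i)\big]\ge\omega\big(\|x_i\|^2\sin\beta-\|x_i\|\big)>0 .
$$

So each large sensor $i$ has a successor $l\ne i$ with

$$
\operatorname{Re}\big[e^{-\iota\beta}x_i^*x_l\big]>\|x_i\|^2\cos\beta,\qquad\text{and hence}\qquad\|x_l\|>\|x_i\|\cos\beta.\tag{8}
$$

Successors cannot form a cycle of large sensors. To see this, let such a cycle have length $k\le n$. Let $y$ stack its vectors, and let $S$ be the cyclic shift, which is unitary with eigenvalues $e^{2\pi\iota q/k}$. Then

$$
\operatorname{Re}\big[e^{-\iota\beta}y^*Sy\big]\le\max_q\cos(2\pi q/k-\beta)\,\|y\|^2=\|y\|^2\cos\beta,
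$$

because $2\pi/k\ge2\beta$. This contradicts the sum of (8) around the cycle.

Thus, from any large sensor, at most $n-1$ steps lead to a sensor that is not large. The second inequality in (8) gives $\|x_i\|\cos^{n-1}\beta\le1/\sin\beta$.

*Lower bound.* Let $a_{j,j+1}=1$, with indices modulo $n$. Let $Q$ be the rotation of $\mathbb R^3$ by $2\beta$ about $e=(0,0,1)^T$. For $\psi>0$ put

$$
\varphi=(\psi,0,1)^T,\qquad R^j=Q^j\varphi\varphi^TQ^{-j}.
$$

Then $\sum_jR^j=n\operatorname{diag}\{\psi^2/2,\psi^2/2,1\}>0$.

Take $\theta=(1,\iota,0)^T/\sqrt2$, $z=e^{2\iota\beta}$ and $U=zQ$. The unitary matrix $U$ satisfies $U^n=I$, and has the orthonormal eigenvectors $\theta,e,\bar\theta$ with eigenvalues $1,z,z^2$. The substitution $x_j=U^jy$ reduces (3) to

$$
\big[\iota\omega I+\nu(I-U)+\varphi\varphi^T\big]y=\iota\omega\theta .
$$

In this eigenbasis the coordinates of $\varphi$ have squared moduli $\psi^2/2,\ 1,\ \psi^2/2$. Eliminating the last two coordinates of $y$ gives

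$$
\theta^*y=\Big[1+\frac{\psi^2}{2\iota\omega(1+\Sigma)}\Big]^{-1},\qquad
\Sigma=\frac1{\iota\omega+\nu(1-z)}+\frac{\psi^2/2}{\iota\omega+\nu(1-z^2)} .
$$

Choose $\omega=\nu\psi^2\tan\beta$ and let $\psi,\nu\to0$. Since $z^2\ne1$, we have $\nu(1+\Sigma)\to1/(1-z)$. The bracket therefore tends to

$$
1+\frac{(1-z)\cot\beta}{2\iota}=1-e^{\iota\beta}\cos\beta,
$$

whose modulus is $\sin\beta$. For every $j$ we thus have $\rho_j\ge\|y\|\ge|\theta^*y|\to1/\sin\beta$. ∎

## 6. CONCLUDING REMARKS

A stable consensus LMS filter can amplify the parameter it tracks when its sensors observe different, non-orthogonal directions. For constant second moments and slow adaptation, symmetric weights hold the worst amplification to $\sqrt{(\ln n)/8}+O(1)$, while directed weights allow $n/\pi+O(1)$. Directed topologies were one of the extensions proposed by Xie and Guo (2017). Theorem 4 shows that they can carry a large cost in tracking even when stability is preserved.

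The following problems remain open.

- Theorem 1 lets $\mu\to0$ on a fixed network. We have not proved upper bounds on $\Gamma_i(\mu)$ over a range of $\mu$ that is independent of the network.
- The sharp growth of the peak error for bounded parameter paths, as opposed to the error energy, is not determined here.
- Slowly varying second moments and switching graphs are not covered by the frequency-domain argument.
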